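# Sharp Landauer bounds for finite reservoirs and finite accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite thermal reservoir cannot erase information perfectly. We ask how much heat it must absorb to erase with error probability $\varepsilon$, if its Hamiltonian and the joint unitary may be chosen freely. For an unbiased bit and a reservoir of $n$ qubits, we determine the minimal average heat up to $O(\varepsilon\log\frac1\varepsilon)$. It is given by a Legendre transform of the $n$-th iterate of the map $g\mapsto e^g-1+\lambda$. It follows that coming within $\delta\,k_BT$ of Landauer's bound takes $\pi\sqrt{2/\delta}+\log^*(1/\varepsilon)+O(1)$ qubits, for small $\delta$ and $\varepsilon\log\frac1\varepsilon\ll\delta^{3/2}$. For any full-rank initial state and any reservoir dimension at least that of the system, we find the minimal heat up to an additive constant that depends only on the state. It diverges as an iterated logarithm of $1/\varepsilon$, with one logarithm for each copy of the system that fits into the reservoir. We also treat partial erasure and heat fluctuations.

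## 1 Introduction

Lowering the entropy of a memory by $\Delta S$ releases heat $\Delta Q\ge\Delta S/\beta$ into a reservoir at inverse temperature $\beta$ [1]. Reeb and Wolf [2] proved this principle from minimal assumptions and found two ways in which a finite reservoir dimension $d$ matters. For $\Delta S\geq0$ the bound improves to

$$\beta\Delta Q\ \ge\ \Delta S+\frac{2(\Delta S)^2}{\log^2(d-1)+4}.\tag{1}$$

Also, no finite amount of heat suffices to lower the rank of the state.

These statements leave a wide gap. As the error probability $\varepsilon$ of an erasure tends to zero, the bound (1) stays finite, yet the cost at $\varepsilon=0$ is infinite. A version of the rank statement that tolerates small errors is suggested in [2, Section 7]. We ask for the complete trade-off: *how much accuracy does each additional reservoir qubit buy, at a given heat?*

Our first main result (Theorem 5) answers this for an unbiased bit and $n$ reservoir qubits with arbitrary interactions. Put $g_1=2\lambda+\log2-1$ and $g_{k+1}=e^{g_k}-1+\lambda$. Then the least possible heat is

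$$\beta\Delta Q\ =\ \log2+\max_{\lambda\ge0}\big[\lambda-\varepsilon\,g_{n+1}(\lambda)\big]+O\big(\varepsilon\log\tfrac1\varepsilon\big),\tag{2}$$

uniformly in $n$. For small $\lambda$, the sequence $g_k$ spends about $\pi\sqrt{2/\lambda}$ steps near zero and then grows like a tower of exponentials. The slow stage produces a correction of the type (1), and the fast stage produces the divergence as $\varepsilon\to0$. Accordingly, for small $\delta$ and $\varepsilon\log\frac1\varepsilon\ll\delta^{3/2}$, achieving $\beta\Delta Q\le\log2+\delta$ takes

$$n\ =\ \pi\sqrt{2/\delta}+\log^*(1/\varepsilon)+O(1)\tag{3}$$

qubits (Theorem 7). Here $\log^*t$ counts how many logarithms bring $t$ down to at most $1$. Past the slow stage, each further qubit thus exponentiates $1/\varepsilon$, and no process does essentially better.

Our second main result (Theorem 6) covers every full-rank state, with eigenvalues $s_1\ge\dots\ge s_a$, and every $d\ge a$. If $d$ has $n+1$ digits in base $a$ and leading digit $k$, the least heat is

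$$\beta\Delta Q=(s_{k+1}+\dots+s_a)\log^{(n)}\tfrac1\varepsilon+(s_2+\dots+s_k)\log^{(n+1)}\tfrac1\varepsilon+O(1).\tag{4}$$

Here $\log^{(n)}$ is the $n$-fold iterated logarithm, cut off at zero, and the remainder is bounded independently of both $d$ and $\varepsilon$.

Section 3 derives a family of Landauer inequalities. We apply it to the heat in Section 4, to the reservoir size in Section 5, and to heat fluctuations in Section 6. Section 7 constructs the matching processes.

## 2 Setup and notation

### 2.1 Setup of the process

We adopt the setting of [2].

- (a) The system $S$ has dimension $a\ge2$ and initial state $\rho_S=\sum_xs_x|x\rangle\langle x|$, where $s_1\ge\dots\ge s_a>0$.
- (b) The reservoir $R$ has dimension at most $d$ and initial state $\rho_R=e^{-\beta H}/\mathrm{tr}[e^{-\beta H}]$, where $0<\beta<\infty$.
- (c) The final state is $\rho'_{SR}=U(\rho_S\otimes\rho_R)U^\dagger$ for a unitary $U$, and the heat is $\Delta Q=\mathrm{tr}[H(\rho_R'-\rho_R)]$.

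Fix $1\le b<a$. The task is to bring $S$ into the span of $|1\rangle,\dots,|b\rangle$, and the *error* is the weight of $\rho'_S$ outside this subspace. Ordinary erasure is the case $b=1$. For $0<\varepsilon\le\frac12$ we study

$$q(d,\varepsilon):=\inf\{\beta\Delta Q:\ \dim R\le d,\ \text{error}\le\varepsilon\}.$$

The infimum runs over all $H$ and $U$. In particular $\|H\|$ is unrestricted, and by [2, Proposition 5] it has to grow at least in proportion to $\log(1/\varepsilon)$.

Write $\rho_R=\sum_ir_i|i\rangle\langle i|$ with $r_1\ge r_2\ge\dots>0$, and put $E_i:=-\log r_i$. We describe a process by random initial labels $(X,I)$ and final labels $(Y,J)$, with joint law

$$\Pr[x,i,y,j]=s_xr_i\,|\langle y,j|U|x,i\rangle|^2 .\tag{5}$$

The event of success is $\mathcal A=\{Y\le b\}$. The fluctuating heat $\beta Q:=E_J-E_I$ has mean $\beta\Delta Q$. We also define

$$Z:=\beta Q+\log(bs_X),\qquad \Sigma:=\mathbb EZ=\beta\Delta Q-S(\rho_S)+\log b .$$

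For $b=1$, the quantity $\Sigma$ is the heat in excess of Landauer's bound for perfect erasure.

Number the final basis vectors by $N(y,j)=b(j-1)+y$ for $y\le b$, and give the remaining ones the subsequent numbers in any order. We write $N=N(Y,J)$, so that $J=\lceil N/b\rceil$ on $\mathcal A$.

**Example 1 (Shift process).** Let $\dim R=d$, and let $U$ permute the basis vectors so that $N=a(I-1)+X$. Put

$$\nu(i):=\lceil ai/b\rceil .$$

Then always $J\le\nu(I)$, and the process can fail only if $\nu(I)>d$. Since $U$ is a permutation, its heat and error on any input state depend only on the diagonal of that state.

### 2.2 Differences to previous works

Two earlier works are especially close to ours.

Allahverdyan, Hovhannisyan, Janzing and Mahler [3] optimized qubit cooling over unitaries and reservoir spectra. Reaching the lowest possible temperature costs work linear in $\log(1/\varepsilon)$, but they showed that slightly higher temperatures are much cheaper. The idea of saving logarithms by means of intermediate reservoir levels should be credited to them. We determine the optimal saving, with matching lower bounds that are uniform in $d$ and $\varepsilon$.

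Lipka-Bartosik and Perarnau-Llobet [4] constructed an $n$-qubit reservoir that erases a bit with excess heat about $2\pi^2/n^2$ and polynomially small error. This exceeds the correction in (1) by a factor of about $\pi^2$. They found the level degeneracies $1,1,2,4,\dots$ by numerical optimization. Our results show that their constant is optimal, and that their degeneracies are optimal up to the remainder in (2). We also give the corresponding energies for all $n$ and $\varepsilon$.

The best unitary for a given reservoir is studied in [5], and sequences of collisions with small machines in [6, 7]. The quantitative third laws in [8, 9, 10] limit cooling through resources such as time, reservoir energy scales, worst-case work or non-equilibrium fuel. The trade-off between diverging energy, time and control complexity is studied in [11]. To our knowledge, none of these works determines the heat as a joint function of $d$ and $\varepsilon$.

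### 2.3 Notation

Logarithms are natural unless a base is shown, and $S(\cdot)$ is the von Neumann entropy. We write $t_+=\max\{t,0\}$ and $\mathbb E[F;\mathcal A]=\mathbb E[F1_{\mathcal A}]$. Put

$$\eta:=\varepsilon\log\frac{ea}{\varepsilon},\qquad L_0:=\frac1\varepsilon,\qquad L_{k+1}:=\log\max\{L_k,1\}.$$

The $L_k$ are nonincreasing, and $\log^*(1/\varepsilon)$ is the least $k$ with $L_k\le1$. Since $\log^*t\le t$ for $t\geq0$,

$$\log^*(1/\varepsilon)\le k+L_k\qquad\text{for all }k.\tag{6}$$

For an integer $j\ge1$, let $m(j)$ be the least $m\ge0$ such that the $m$-th iterate $\nu^m(j)$ exceeds $d$. Then $m(j)$ is nonincreasing, and

$$m(\nu(i))=m(i)-1,\qquad e^{L_{m(i)}}=\max\{L_{m(\nu(i))},1\}\qquad(i\le d).\tag{7}$$

## 3 A family of Landauer inequalities

Throughout this section we consider a process with $\dim R\le d$ and error at most $\varepsilon$. The first lemma is a fluctuation relation of a familiar kind, cf. [12, 13].

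**Lemma 2 (Reweighting).** *For all $y,j$ we have $\mathbb E[e^{-Z};Y=y,J=j]=r_j/b$. Consequently, for every function $\varphi$,*

$$\mathbb E[e^{-Z}\varphi(J);\mathcal A]=\mathbb E\varphi(I),\qquad\text{and}\qquad\mathbb E[Z;\mathcal A^c]\ge-\varepsilon\log(a/\varepsilon).\tag{8}$$

*Proof.* We have $e^{-Z}=r_J/(bs_Xr_I)$, and the matrix $|\langle y,j|U|x,i\rangle|^2$ is doubly stochastic. This gives both identities, and also $\mathbb E[e^{-Z};\mathcal A^c]\le a$. If $\varepsilon'\le\varepsilon$ is the actual error, Jensen's inequality yields $\mathbb E[Z;\mathcal A^c]\ge-\varepsilon'\log(a/\varepsilon')$. Finally, $t\log(a/t)$ increases on $(0,\frac12]$. ∎

The second lemma says that a successful process has to push the reservoir up its list of levels.

**Lemma 3 (Crowding).** *List the pairs $(x,i)$ by decreasing $s_xr_i$, breaking ties by increasing $i$ and then by increasing $x$. Let $K$ be the position of $(X,I)$ in this list. Then $\mathbb E\varphi(N)\ge\mathbb E\varphi(K)$ for every nondecreasing $\varphi$. Moreover $K\ge XI$, and $K=a(I-1)+X$ if $\rho_S$ is maximally mixed.*

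*Proof.* The law of $N$ is a doubly stochastic image of the vector $(s_xr_i)$. Hence $\Pr[N\le k]$ is at most the sum of the $k$ largest entries, which is $\Pr[K\le k]$. The $xi$ pairs with $x'\le x$ and $i'\le i$ all come no later than $(x,i)$. The last claim is immediate. ∎

Combining the two lemmas gives one Landauer inequality for each monotone test function.

**Proposition 4 (Landauer bound with a test function).** *Let $g$ be a nondecreasing function on $\{1,\dots,\nu(d)\}$ with $g\le\mu$, where $\mu\ge-1$. Then*

$$\Sigma\ \ge\ \mathbb E\,g(\lceil K/b\rceil)-\mathbb E\big[e^{g(I)}-1\big]-\varepsilon\mu-\eta .\tag{9}$$

*Proof.* From $e^u\ge1+u$ we get $Z\ge1+g(J)-e^{g(J)-Z}$. Using this on $\mathcal A$, together with (8), gives

$$\Sigma\ge\mathbb E[1+g(J);\mathcal A]-\mathbb Ee^{g(I)}-\varepsilon\log(a/\varepsilon).$$

The first term is at least $\mathbb E[1+g(\lceil N/b\rceil)]-\varepsilon(1+\mu)$. Now apply Lemma 3. ∎

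The unitary no longer appears on the right of (9). We will remove the dependence on the Hamiltonian by our choice of $g$. Only double stochasticity was used, so all our lower bounds also hold for unital channels on $SR$. An unlimited supply of maximally mixed ancillas therefore does not evade them.

## 4 The minimal heat

### 4.1 Erasure of a maximally mixed state

For $\lambda\ge0$ let $f_\lambda(x):=e^x-1+\lambda$, and define

$$g_0:=-\log a,\qquad g_1:=\frac{a\lambda+\log a}{a-1}-1,\qquad g_{k+1}:=f_\lambda(g_k)\quad(k\ge1).\tag{10}$$

This sequence is nondecreasing, because $a\log a\ge a-1$ and $f_\lambda(x)\ge x$. Also $g_1>-1$.

**Theorem 5 (Optimal Landauer bound).** *Let $\rho_S$ be maximally mixed, $b=1$, $n\ge1$ and $0<\varepsilon\le\frac12$. Put $\Phi_n(\varepsilon):=\max_{\lambda\ge0}[\lambda-\varepsilon g_{n+1}(\lambda)]$. Then*

$$\log a+\Phi_n(\varepsilon)-\varepsilon\log\frac{ea}\varepsilon\ \le\ q(a^n,\varepsilon)\ \le\ \log a+\Phi_n(\varepsilon).$$

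Here and in the next three theorems we prove the lower bound at once. The upper bounds are proved in Section 7.

*Proof of the lower bound.* Call $\{1\}$ rung $0$, and call $\{a^{k-1}+1,\dots,a^k\}$ rung $k$. Let $g$ take the value $g_k$ on rung $k$.

If $I$ lies on rung $k\ge1$, then $K=a(I-1)+X$ lies on rung $k+1$. If $I=1$, the conditional mean of $g(K)$ is $\frac1ag_0+\frac{a-1}ag_1=f_\lambda(g_0)$. In both cases

$$\mathbb E[g(K)\mid I]=e^{g(I)}-1+\lambda.\tag{11}$$

So (9) gives $\Sigma\ge\lambda-\varepsilon g_{n+1}-\eta$ for every $\lambda\geq0$. ∎

For one bit, Theorem 5 gives the following values of $q(2^n,\varepsilon)$.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\varepsilon=10^{-10}$ | 11.51 | 2.29 | 1.42 | 1.13 | 1.00 |
| $\varepsilon=10^{-100}$ | 115.13 | 3.55 | 1.69 | 1.24 | 1.06 |

For comparison, Landauer's bound is $0.69$, and (1) gives $0.78$ for $n=4$.

### 4.2 General states and partial erasure

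Define

$$\Psi(d,\varepsilon):=\sum_{x=b+1}^as_x\,L_{m(\lceil x/b\rceil)} .$$

**Theorem 6 (Iterated-logarithm law).** *For every full-rank $\rho_S$, every $1\le b<a$, every $d\ge\lceil a/b\rceil$ and every $0<\varepsilon\le\frac12$,*

$$\big|\,q(d,\varepsilon)-\Psi(d,\varepsilon)\,\big|\ \le\ 3+4\log(1/s_a).$$

*The lower bound on $q$ holds for all $d\geq1$.*

For $b=1$, the number $m(x)$ is the least $m$ with $xa^m>d$, and we obtain (4).

*Proof of the lower bound.* Put $g(1)=0$ and $g(j)=\big(L_{m(j)}-\log(1/s_a)\big)_+$ for $j\ge2$. This function is nondecreasing and bounded by $\mu=1/\varepsilon$. For $2\le i\le d$, Eq. (7) gives

$$e^{g(i)}-1=s_a\big(L_{m(\nu(i))}-1/s_a\big)_+\ \le\ s_a\,g(\nu(i)).\tag{12}$$

Write $\tilde g(k)=g(\lceil k/b\rceil)$ and $\gamma(i)=\sum_xs_x\tilde g(xi)$. For $i\ge2$ we have $xi\ge x+1$, and therefore

$$\gamma(i)-\gamma(1)\ \ge\ s_a\sum_{x=1}^a\big[\tilde g(xi)-\tilde g(x)\big]\ \ge\ s_a\big[\tilde g(ai)-\tilde g(1)\big]=s_a\,g(\nu(i)).$$

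Thus $\gamma(i)-(e^{g(i)}-1)\ge\gamma(1)$ for all $i\le d$, including $i=1$. Since $K\ge XI$, Proposition 4 yields

$$\Sigma\ \ge\ \gamma(1)-1-\eta\ \ge\ \Psi(d,\varepsilon)-\log(1/s_a)-1-\eta .$$

The claim follows from $\beta\Delta Q\ge\Sigma-\log a$, $\eta\le1+\log a$ and $a\le1/s_a$. ∎

## 5 The reservoir size needed to approach Landauer's bound

Let $\sigma$ be a target state of rank $b<a$. We may take it to be diagonal and supported on the target subspace. Let $d_{\min}(\delta,\varepsilon)$ be the least reservoir dimension for which some process achieves

$$\tfrac12\|\rho_S'-\sigma\|_1\le\varepsilon,\qquad\beta\Delta Q\le S(\rho_S)-S(\sigma)+\delta .$$

Such a process has error at most $\varepsilon$. Conversely, if $\sigma$ is pure and $\rho'_S$ is diagonal, as in all our constructions, the trace distance equals the error.

**Theorem 7 (Minimal reservoir size).** *Let $\rho_S$ have full rank and $0<\varepsilon\le\frac12$.*

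*(i) If $\rho_S$ is maximally mixed, $\sigma$ is pure, $\delta\le\frac14$ and $\eta\le\delta^{3/2}$, then, with an absolute implied constant,*

$$\log_ad_{\min}=\pi\sqrt{2/\delta}+\log^*(1/\varepsilon)+O(1).$$

*(ii) If $\rho_S$ is fixed and $\sigma$ is pure, then as $\delta\to0$, uniformly over all $\varepsilon$ with $\eta\le\delta^{3/2}$,*

$$\log d_{\min}=(1+o(1))\,S(\rho_S)\,\pi\sqrt{2/\delta}+(\log a)\log^*(1/\varepsilon).$$

*(iii) For any $\sigma$ of rank $b<a$ and any $\delta>0$, with an implied constant depending on $\rho_S,\sigma,\delta$,*

$$\log d_{\min}=\log(a/b)\,\log^*(1/\varepsilon)+O(1).$$

By (ii), the demands of low dissipation and of high accuracy add up. The former is governed by the entropy of $\rho_S$ and the latter by its rank.

### 5.1 Lower bounds in (i) and (iii)

For (i), let $n\geq1$ be least with $a^n\ge d_{\min}$, and take $\lambda=\delta+2\delta^{3/2}\le\frac12$. Theorem 5 gives $\varepsilon g_{n+1}\ge2\delta^{3/2}-\eta\ge\eta$, so $g_{n+1}\ge\log(e/\varepsilon)$. By Lemma 12 in the Appendix,

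$$n\ge\pi\sqrt{2/\lambda}+\log^*(1/\varepsilon)-O(1).$$

It remains to note that $\lambda^{-1/2}=\delta^{-1/2}-O(1)$.

For (iii), take $d=d_{\min}$ and $k=m(\nu(1))$. The heat is bounded, so Theorem 6 gives $L_k=O(1)$. By (6), $k\ge\log^*(1/\varepsilon)-O(1)$. Finally $d\ge\nu^k(1)\ge(a/b)^k$.

### 5.2 Lower bound in (ii)

Here $b=1$. Put

$$W:=\pi S(\rho_S)\sqrt{2/\delta},\qquad\Lambda:=\log d-(\log a)\log^*(1/\varepsilon).$$

Fix $0<\alpha<\frac12$, and suppose that a process has $\Sigma\le\delta$ and $\Lambda\le(1-2\alpha)W$. We derive a contradiction for small $\delta$. Constants may depend on $\rho_S$ and $\alpha$.

*Step 1: the accuracy requirement confines $E_I$.* Use Proposition 4 with $g(j)=(L_{m(j)}-\log(2/s_a))_+$ for all $j\ge1$. As in (12), we have $e^{g(i)}-1\le\frac{s_a}2g(ai)$. On the other hand $\mathbb Eg(K)\ge s_a\mathbb Eg(aI)$. Hence $\frac{s_a}2\mathbb Eg(aI)\le\delta+1+\eta$, and so $\mathbb EL_{m(aI)}=O(1)$.

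Since $m(aI)=\lfloor\log_a(d/I)\rfloor$, Eq. (6) implies

$$\log I\le\Lambda+L_{m(aI)}\log a .$$

By Markov's inequality, $\log I\le\Lambda+\sqrt W$ with probability $1-o(1)$. Among these levels, those with $E_i>\Lambda+2\sqrt W$ have total weight at most $e^{-\sqrt W}$. Therefore

$$\Pr\big[\,0\le E_I/W\le1-\alpha\,\big]=1-o(1).\tag{13}$$

*Step 2: a test function of the energy.* Choose $1<c<1/(1-\alpha)$. Let $\phi$ be smooth and compactly supported, with

$$\phi(t)=c\tan\big(c\pi(t-\tfrac{1-\alpha}2)\big)\qquad\text{on }[0,1-\alpha].$$

On this interval $\phi'/\pi-\phi^2=c^2$. Put $h(E)=\sqrt{2\delta}\,\phi(E/W)$. Then $\|h\|_\infty=O(\delta^{1/2})$, $\kappa:=\|h'\|_\infty=O(\delta)$ and $\|h''\|_\infty=O(\delta^{3/2})$.

Let $\xi=-\log s_X$ and $u=h(E_J)-Z$. Since $E_J=E_I+\xi+Z$,

$$h(E_J)\ge h(E_I+\xi)-\kappa|u|-\kappa\|h\|_\infty .$$

For $\kappa<1$ we also have $e^u-1-u\ge\kappa|u|-\kappa^2$, because the Legendre transform of the left side is $(1+t)\log(1+t)-t\le t^2$. Together these inequalities give

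$$Z\ \ge\ 1+h(E_I+\xi)-e^{h(E_J)-Z}-O(\delta^{3/2}).$$

Average this over $\mathcal A$, and use (8) and $\eta\le\delta^{3/2}$. The variable $\xi$ is bounded, is independent of $I$, and has mean $S(\rho_S)$. Taylor expansion thus yields

$$\begin{aligned}\Sigma&\ge\mathbb E\big[1+h(E_I+\xi)-e^{h(E_I)}\big]-O(\delta^{3/2})\\&=\mathbb E\big[S(\rho_S)h'(E_I)-\tfrac12h(E_I)^2\big]-O(\delta^{3/2})\\&=\delta\,\mathbb E\big[(\phi'/\pi-\phi^2)(E_I/W)\big]-O(\delta^{3/2}).\end{aligned}$$

By (13), the last line equals $(c^2-o(1))\delta$. This contradicts $\Sigma\le\delta$. ∎

## 6 Heat fluctuations

The iterated logarithms rely on rare events with large heat. To see how essential these events are, replace the mean heat by

$$w_\theta:=\tfrac1\theta\log\mathbb Ee^{\theta\beta Q}\qquad(0<\theta<\infty),$$

or by the worst case $w_\infty:=\operatorname{ess\,sup}\beta Q$. Let $q_\theta(d,\varepsilon)$ be the corresponding infimum.

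**Theorem 8 (Exponential moments and worst-case heat).** *Let $\rho_S$ have full rank, $0<\theta\le\infty$, $d\ge\lceil a/b\rceil$ and $0<\varepsilon\le\frac12$. Put $n=m(1)-1$, which is $\lfloor\log_ad\rfloor$ for $b=1$. Then*

$$q_\theta(d,\varepsilon)=\frac{\log(1/\varepsilon)}{\sum_{k=0}^{n-1}(1+1/\theta)^k}+O(1),$$

*with an implied constant depending only on $\rho_S$ and $\theta$.*

*Proof of the lower bound.* Let $t_k=\Pr[m(I)\le k]$ and $t_k'=\Pr[m(J)\le k]$, so that $t_0'=0$ and $t_{n+1}=1$. Apply Lemma 3 to the indicator of $m(\lceil\cdot/b\rceil)\le k$, and keep only the event $X=a$. This gives

$$s_at_{k+1}\le t_k'+\varepsilon .$$

By Lemma 2, $\mathbb E[e^{-\beta Q};m(J)\le k]\le at_k$. With $\kappa=(1+1/\theta)^{-1}$, Hölder's inequality then gives $t_k'\le(ae^{w_\theta}t_k)^\kappa$. Landauer's bound implies $ae^{w_\theta}\ge1$. Hence $u_k:=\max\{t_k,\varepsilon\}$ satisfies

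$$u_1\le\varepsilon/s_a,\qquad u_{k+1}\le(2/s_a)\,(ae^{w_\theta}u_k)^\kappa,\qquad u_{n+1}=1 .$$

Taking logarithms and iterating, we obtain

$$\log(s_a/\varepsilon)\le\big(w_\theta+\log a+\kappa^{-1}\log(2/s_a)\big)\sum_{k=0}^{n-1}\kappa^{-k}.\qquad∎$$

Keeping the worst-case heat bounded thus requires $\log d$ of order $\log(1/\varepsilon)$. For an exponential moment the order is $\log\log(1/\varepsilon)$, and for the mean it is $\log^*(1/\varepsilon)$. Remark 11 shows that the last size also suffices for all polynomial moments.

## 7 Processes attaining the bounds

### 7.1 The maximally mixed state

**Proposition 9 (Optimal reservoir).** *Let $\rho_S$ be maximally mixed, $b=1$, $d=a^n$ with $n\geq1$, and $\lambda\ge0$. Give all levels on a rung the same energy, and let $\beta H$ increase by $\log a+g_k$ from rung $k-1$ to rung $k$. Then the shift process has error $p_n=1/g'_{n+1}(\lambda)\le e^{-g_n}$, and*

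$$\Sigma\le\lambda-p_n(1+g_{n+1})\le\lambda .$$

*Proof.* The energy steps are nonnegative since $g_k\geq g_0$. Let $p_k$ be the thermal weight of rung $k$. Then $p_1=\frac{a-1}ap_0e^{-g_1}$, and $p_k=p_{k-1}e^{-g_k}$ for $k\ge2$. The process fails exactly when $I$ is on rung $n$, so its error is $p_n\le e^{-g_n}$.

Differentiating (10) in $\lambda$ gives $g_1'=a/(a-1)$ and $g'_{k+1}=e^{g_k}g_k'+1$. By induction $p_kg'_{k+1}=p_0+\dots+p_k$ for $k\geq1$. In particular $p_ng'_{n+1}=1$.

Let $g$ be the test function from Theorem 5. On $\mathcal A$ we have $J=K$ and $Z=g(J)$, so (8) gives $\mathbb Ee^{g(I)}=1-p_n$. By (11), $\mathbb Eg(K)=\lambda-p_n$. Hence $\mathbb E[Z;\mathcal A]=\lambda-p_n(1+g_{n+1})$. On $\mathcal A^c$ the reservoir starts at its highest energy, so $Z<0$. ∎

*Upper bound in Theorem 5.* Let $\lambda$ attain the maximum in $\Phi_n$. It exists because $g_{n+1}$ grows superlinearly in $\lambda$. If $\lambda>0$, then $\varepsilon g'_{n+1}=1$, so $p_n=\varepsilon$ and $\Sigma\le\Phi_n(\varepsilon)$. If $\lambda=0$, then $\varepsilon g'_{n+1}\ge1$, so $p_n\le\varepsilon$. In this case $g_{n+1}<0$, and thus $\Sigma\le0\le\Phi_n(\varepsilon)$. ∎

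*Upper bound in Theorem 7(i).* Take $\lambda=\delta$ and the first $n$ with $g_n\ge\log(e/\varepsilon)$. Then apply Proposition 9 and Lemma 12. ∎

### 7.2 General states

**Proposition 10 (Iterated-logarithm reservoir).** *Let $d\ge\nu(1)$ and $B\ge0$. Let $\beta H$ have the eigenvalues*

$$G(1)=0,\qquad G(i)=L_{m(i)}+2\log i+B\quad(2\le i\le d).$$

*Apply the shift process to any state with diagonal $(s_x)$, not necessarily ordered or strictly positive, such that $\sum_{x>b}s_x\le\varepsilon_0$. Then the error is at most $\varepsilon$, and*

$$\beta\Delta Q\le\Psi(d,\varepsilon)+(\varepsilon_0+e^{-B})(B+2\log a)+3e^{-B}.$$

*Proof.* Extend $G$ to $i>d$ by the same formula. It is nondecreasing, and $r_i\le e^{-G(i)}$. Failure requires $m(I)=1$, which forces $I\ge2$. The error is therefore at most $\varepsilon\sum_{i\ge2}i^{-2}\le\varepsilon$.

By Example 1,

$$\beta\Delta Q\le\mathbb EG(J)\le\sum_{x>b}s_xG(\lceil x/b\rceil)+\sum_{i=2}^de^{-G(i)}G(\nu(i)).$$

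The first sum is at most $\Psi+\varepsilon_0(B+2\log a)$. By (7), the second is at most

$$e^{-B}\sum_{i\ge2}\frac{1+B+2\log(ai)}{i^2}\le e^{-B}(3+B+2\log a).\qquad∎$$

Taking $B=0$ and $\varepsilon_0=1$ proves the upper bound in Theorem 6.

Next take $B=\log(1/\varepsilon_0)$ and $d=\nu^k(1)$ with $k=\log^*(1/\varepsilon)$. Then $\Psi\le\varepsilon_0$. We call this process the *finishing stage*. It reduces the error from $\varepsilon_0$ to $\varepsilon$ at heat $O(\varepsilon_0\log(e/\varepsilon_0))$, independently of $\varepsilon$. Its reservoir has dimension $O((a/b)^k)$, and exactly $a^k$ if $b=1$. When stages with fresh reservoirs are concatenated, their heats add and their dimensions multiply.

*Upper bound in Theorem 7(iii).* By [2, Proposition 8], any full-rank state $\sigma_0$ can be reached exactly, using a finite reservoir, at heat arbitrarily close to $S(\rho_S)-S(\sigma_0)$. Do this for $\sigma_0=(1-\varepsilon_0)\sigma+\varepsilon_0\mathbb 1/a$, with excess at most $\delta/2$.

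Then apply the finishing stage. It fixes the vectors $|x,1\rangle$ with $x\le b$, and $r_1\ge1-\varepsilon_0$. So the state of $S$ remains diagonal and within $O(\varepsilon_0)$ of $\sigma$.

Finally, swap the target subspace with a $b$-level reservoir whose thermal state is $\sigma$. This costs heat $O(\varepsilon_0)$ and leaves $S$ within trace distance $\varepsilon$ of $\sigma$. For small $\varepsilon_0$, chosen independently of $\varepsilon$, the total excess is at most $\delta$. Only the dimension of the finishing stage depends on $\varepsilon$. ∎

*Upper bound in Theorem 7(ii).* We use a reservoir indexed by words, a finite variant of the one in [2, Appendix D].

Fix $0<\alpha<1$, and put $\lambda=(1-\alpha)\delta$ and $T=\lambda^{-1/4}$. Let $z_1=\lambda-1$ and $z_{k+1}=f_\lambda(z_k)$, and let $n$ be the first index with $z_n\ge T$. By Lemma 12, $n=(1+o(1))\pi\sqrt{2/\lambda}$.

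Define a probability vector $(p_0,\dots,p_n)$ by $p_k=p_{k-1}e^{-\min\{z_k,T\}}$. For $0\le k<n$ we have $p_kz_{k+1}=p_{k-1}-p_k+\lambda p_k$, where $p_{-1}=0$. Therefore

$$\sum_{k<n}p_k\log(p_k/p_{k+1})\le\lambda .\tag{14}$$

The reservoir levels are the words $\omega$ over $\{1,\dots,a\}$ of length at most $n$ with

$$s_\omega:=\prod_ls_{\omega_l}\ \ge\ e^{-(1+\alpha)nS(\rho_S)} .$$

There are at most $(n+1)e^{(1+\alpha)nS(\rho_S)}$ of them. Give them thermal weights proportional to $p_{|\omega|}s_\omega$. Let $U$ be a permutation sending $|x,\omega\rangle$ to $|1,\omega x\rangle$ whenever $\omega x$ is a level.

By Hoeffding's inequality, the omitted words of each length up to $n$ have total $s$-weight $e^{-\Omega(n)}$. Also $p_n\le e^{-T}$. So the stated rule applies except with probability $O(e^{-T})$, and when it applies, $Z=\log(p_{|\omega|}/p_{|\omega|+1})$. In all cases $|Z|=O(nT)$. By (14), the excess heat is at most $\lambda+O(nTe^{-T})$, and the error is $O(e^{-T})$.

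The finishing stage adds heat $O(Te^{-T})$ and multiplies the dimension by $a^{\log^*(1/\varepsilon)}$. For small $\delta$ the total excess is at most $\delta$. Since $\alpha$ was arbitrary, the claim follows. ∎

*Upper bound in Theorem 8.* Let $w$ be the quotient in the theorem, and put

$$\gamma(i)=w\sum_{k=0}^{n-m(i)}(1+1/\theta)^k .$$

Use the shift process with $\beta H$ having eigenvalues $\gamma(i)+2\log i$. Then $\gamma(1)=0$ and $r_i\le i^{-2}e^{-\gamma(i)}$. Levels with $m(i)=1$ have $\gamma(i)=\log(1/\varepsilon)$, so the error is at most $\varepsilon$.

Since $\gamma(\nu(i))=(1+1/\theta)\gamma(i)+w$, we get $\beta Q\le w+\gamma(I)/\theta+2\log a$. Thus $w_\theta\le w+2\log a+(\log2)/\theta$. ∎

**Remark 11 (Two variants).** In Proposition 10, take $d=\nu^k(1)$ with $k=\log^*(1/\varepsilon)$, and use $G(i)=L_{m(i)}+L_{m(i)}^2+2\log i$ for $i\ge2$. The error is still at most $\varepsilon$, and $|\beta Q|\le G(\nu(I))$. Since $t^{2p}e^{-\log^2t}$ is bounded for $t\ge1$, level $i$ contributes $O(i^{-2}(1+\log i)^p)$ to $\mathbb E|\beta Q|^p$. So every moment of the heat is bounded uniformly in $\varepsilon$.

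For $b=1$ and $d=a^n$, the law (4) can also be attained without interactions inside the reservoir. Swap $S$ successively with $n$ systems of dimension $a$, where the $j$-th has ground state $|1\rangle$ and all other levels at $G_j=L_{n+1-j}+j+2\log a$. The heat is at most

$$(1-s_1)G_1+\sum_{j=1}^{n-1}ae^{-G_j}G_{j+1}=(1-s_1)L_n+O(\log a),$$

and the error is at most $ae^{-G_n}\le\varepsilon$.

## 8 Open questions

Theorem 5 relies on a flat spectrum, for which the ordering in Lemma 3 does not depend on the reservoir. We have no equally precise formula for a biased bit. In particular, we do not know whether Theorem 7(ii) holds with a bounded remainder.

Our reservoirs have very widely spaced levels, and the optimal ones need not have local Hamiltonians. The lower bounds remain valid under any restriction on $H$. It would be interesting to know whether two-body Hamiltonians can attain both terms of (3).

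## Appendix A: Iterating the map $f_\lambda$

The slow passage of an orbit past a nearly fixed point is familiar from the theory of intermittency [14]. We need the passage time up to a bounded error.

**Lemma 12 (Passage time).** *Let $0<\lambda\le\frac12$, $-1\le x_0\le2\lambda-0.3$ and $M\ge1$. The least $k$ with $f_\lambda^k(x_0)\ge M$ equals $\pi\sqrt{2/\lambda}+\log^*M+O(1)$, with an absolute implied constant.*

The starting points $g_1$ and $z_1$ used above satisfy the hypothesis for every $a\ge2$.

*Proof.* Put $x_k=f_\lambda^k(x_0)$ and $v(x)=f_\lambda(x)-x\ge\lambda$. Let $k_1$ be the first index with $x_{k_1}\ge1$, so that $x_{k_1}\le e$. We first show that $k_1=\pi\sqrt{2/\lambda}+O(1)$. For $\lambda\ge\frac1{40}$ both sides are bounded. We may therefore assume $\lambda<\frac1{40}$, and hence $x_0\le-\frac14$.

On $[-1,3]$, the function $v$ is comparable to $\lambda+x^2$, with $v'^2=O(v)$ and $v''=O(1)$. For $|x|\le1$ and $0\le t\le1$ it follows that

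$$R(t):=\frac{v(x+tv(x))}{v(x)}=1+tv'(x)+O(v(x)).$$

By convexity, $R(t)\ge1+tv'(x)\ge1/e$. Define $F(x)=\int_0^x\frac{du}{v(u)}+\frac12\log v(x)$. The terms linear in $v'(x)$ then cancel in

$$F(f_\lambda(x))-F(x)=\int_0^1\frac{dt}{R(t)}+\tfrac12\log R(1)=1+O(v(x)).$$

Sum this along the orbit, using $\sum_{k<k_1}v(x_k)=x_{k_1}-x_0=O(1)$. Since $v$ is bounded away from zero outside $(-\frac14,\frac14)$,

$$k_1=\int_{-1/4}^{1/4}\frac{du}{v(u)}+O(1).$$

With $v_0(u)=\lambda+u^2/2$ we have $1/v=1/v_0-u^3/(6v_0^2)+O(1)$. The odd term integrates to zero, and the first term integrates to $\pi\sqrt{2/\lambda}+O(1)$.

Two steps after $k_1$, the orbit lies between $2$ and an absolute constant. For $x\ge2$ we have $1+e^{x-1}\le f_\lambda(x)\le e^x$, and hence

$$1+\exp^k(x-1)\le f_\lambda^k(x)\le\exp^k(x),$$

where $\exp^k$ is the $k$-fold iterate. Reaching $M$ thus takes $\log^*M+O(1)$ further steps. ∎
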